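\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{state}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the unimodality of the distance distribution\\ within a convex cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two points are drawn independently from a log-concave density on $\R^n$, for instance uniformly from a convex body, and the density $p$ of the Euclidean distance between them is studied. It is shown that $p$ is unimodal whenever the covariance matrix is the identity and $n$ exceeds an absolute constant. The same conclusion is obtained under a weaker restriction on the spectrum of the covariance. The proof uses the recent solutions of the slicing and Kannan--Lov\'asz--Simonovits problems. For arbitrary dimension and covariance, $p$ is shown to be unimodal up to an absolute factor: $\min\{p(r_1),p(r_3)\}\ls C_0\,p(r_2)$ for $r_1<r_2<r_3$. No dimension-free factor exists for the $\ell_q$ distance with $2<q<\infty$. It follows that $k$ log-concave clusters at mutual distances at least $r$ give at most $k$ pronounced peaks among the distances below $r$.

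\textit{Keywords}: clustering, distance distribution, unimodality, log-concave measure, needle decomposition, Poincar\'e inequality.
\end{abstract}

\section{Introduction}

The histogram of pairwise distances is often used to decide whether a data set has a cluster structure. Its peaks are counted to estimate the number of clusters \cite{murtagh}, and tests of its unimodality serve as tests of clusterability \cite{aab}. Pushnyakov \cite{push1,push2} justified this kind of inference when the valley of the histogram is wide and almost empty. He showed that if distances in $(r,3r]$ are rare, and so are $(k+1)$-tuples with all distances above $r$, then $k$ separated clusters carry almost all the measure.

The practical procedures assume much more, namely that a single cluster produces no valley at all. In abstract metric spaces there is little reason to expect this, since distance distributions can have almost any shape \cite{abc}. We take the usual Euclidean model of one cluster, a log-concave measure. It includes Gaussian measures and uniform measures on convex bodies. Our question is whether such a cluster can produce a valley by itself.

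The classical restriction comes from Pr\'ekopa's theorem \cite{prekopa}: the distribution function of the distance is log-concave. Hence the density can grow after a point $r$ by a factor of at most $1/P$, where $P$ is the proportion of distances below $r$. This does not exclude a valley anywhere. It also degenerates when $P$ is small, which is the case of interest if many clusters are suspected. Other known results concern the mean distance in a convex body \cite{bgtz}, isoperimetry for polynomial images of log-concave measures \cite{ak}, and the central limit theorem for the inner product of two log-concave vectors \cite{jlv}. They do not control the number of modes.

We prove two theorems. The first says that the distance density of an isotropic log-concave measure is exactly unimodal, on the whole half-line, once the dimension exceeds an absolute constant. Equivalently, the Mahalanobis distance is unimodal for every log-concave density of sufficiently high dimension. No symmetry, smoothness or independence of coordinates is assumed. Isotropy can be weakened to a condition on the spectrum of the covariance, but some condition is necessary. The second theorem covers all dimensions and covariances: the depth of a valley, relative to the lower of the two adjacent peaks, is bounded by an absolute constant.

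For the first theorem we divide distances into \textit{short}, \textit{medium} and \textit{long} ones and show that the density increases on the first range, has one maximum on the second, and does not increase on the third. This part relies on the slicing theorem \cite{kl} and on two recent preprints \cite{letwin,bkl}. The second theorem uses none of these three works. For it we show that a steep fall of the density among the small distances forces the measure to be essentially one-dimensional, after which symmetry prevents a substantial rise.

\section{Statement of the problem}

\begin{dfn}
A convex cluster in $\R^n$ is a probability measure $\mu$ with a log-concave density~$f$.
\end{dfn}

Let $X,Y$ be independent with law $\mu$ and covariance matrix $\Sigma$. The law $\nu$ of $Z=X-Y$ has an even, uniformly continuous, log-concave density $g$, with $\max g=\int f^2$. Write $\theta$ for the law of $|Z|$ and $p$ for its density, which is continuous on $(0,\infty)$. We also put
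$$
Q=|Z|^2,\quad F(s)=\PP(Q\ls s),\quad a=F',\quad m=\E Q=2\tr\Sigma,\quad \Lambda=\|\Sigma\|_{\HS},
$$
so that $p(r)=2r\,a(r^2)$. If $n=1$, then $p=2g$ is non-increasing. From now on $n\gs2$.

\begin{dfn}
A density $p$ is $C$-unimodal if
\begin{equation}
\min\{p(r_1),p(r_3)\}\ls C\,p(r_2)\quad\text{for all }0<r_1<r_2<r_3.
\label{eq:unimodal}
\end{equation}
It has $l$ peaks of contrast $C$ in an interval if the interval contains points $u_0<r_1<u_1<\dots<r_l<u_l$ with $p(r_j)>C\,(p(u_{j-1})+p(u_j))$ for all $j$.
\end{dfn}

For $C=1$ condition (\ref{eq:unimodal}) is ordinary unimodality. We shall establish it under the assumptions
\begin{equation}
\|\Sigma\|_{\HS}\ls\kappa\sqrt n\,(\det\Sigma)^{1/n},\qquad
\|\Sigma\|_{\op}\ls\eps\sqrt n\,(\det\Sigma)^{1/n},
\label{eq:spectrum}
\end{equation}
where $\kappa\gs1$ is arbitrary and $\eps$ is small in terms of $\kappa$. The second inequality implies $n\gs\eps^{-2}$. Both hold if the condition number of $\Sigma$ is at most $\kappa$ and $n\gs(\kappa/\eps)^2$, and they also allow a few very large eigenvalues. Without (\ref{eq:spectrum}) we shall establish (\ref{eq:unimodal}) with an absolute constant. The following examples mark the limits of these statements.

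\begin{state}
\label{st:examples}
\textup{(i)} There are rectangular boxes whose distance density is not unimodal.

\textup{(ii)} For $2<q<\infty$ and any $C$ there is a box for which the density of $\|X-Y\|_q$ is not $C$-unimodal.

\textup{(iii)} For any $l$ and $C$ there is a mixture of two convex clusters in $\R^2$, with disjoint supports, whose distance density has $l$ peaks of contrast $C$.
\end{state}
\begin{proof}
Inequality (\ref{eq:unimodal}) implies the same inequality for the averages of $p$ over three consecutive disjoint intervals. In that form it passes to weak limits without atoms, so it suffices to violate it in a limit.

Take the box $[0,L]^2\times[0,c_N]^N$, with $c_N$ chosen so that the last $N$ coordinates contribute $1$ to $\E\|Z\|_q^q$. As $N\to\infty$, the distance converges in law to $(1+\|W\|_q^q)^{1/q}$, where $W$ is the difference of two random points of the square.

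(i) For $t\ls L$ the density of $|W|$ is $2tL^{-2}(\pi-4t/L+t^2/L^2)$. With $q=2$ and $L=10$, the limit density at $r=\sqrt{1+t^2}$ is proportional to $\sqrt{1+t^2}\,(\pi-0.4t+0.01t^2)$. At $t=0,\ 0.1,\ 1$ this equals $3.14\ldots,\ 3.11\ldots,\ 3.89\ldots$

(ii) Multiply the limit distribution function by $L^2$ and let $L\to\infty$. We get a multiple of $(r^q-1)^{2/q}$, whose derivative tends to infinity both as $r\downarrow1$ and as $r\to\infty$.

(iii) The function $\varphi(t)=\sum_{j\gs1}j\,2^{-j^2/2}\min\{1,2^{j^2}t\}$ is concave. The ratio $\varphi(t)/\sqrt t$ is at least $j$ at $t=2^{-j^2}$, and at most $j^22^{-j/2}+\sum_{i>j}i2^{-i/2}$ at $t=2^{-j^2-j}$. Mix a point mass at the origin with the measure on $\{(t,2):0\ls t\ls1\}$ whose density is proportional to $\varphi^2$. At $r=\sqrt{4+t^2}$ the distance density is proportional to $r\varphi(t)^2/t$, so it has any number of peaks of any contrast. Convolution with the uniform measure on a small enough disc turns both components into convex clusters and retains $l$ of these peaks.
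\end{proof}

\section{Facts about log-concave measures}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that in Sections \ref{sec:smooth}--\ref{sec:medium} they may depend on $\kappa$. We use the following known results.

\textbf{(A)} Marginals of log-concave functions are log-concave \cite{prekopa}. Hence $\log F(s)$ is concave in $s$ and $\log F(r^2)$ is concave in $r$. For $s>0$, $s'\in\R$ and $0<r<r'$ this gives
\begin{equation}
F(s')\ls F(s)\exp\Big((s'-s)\frac{a(s)}{F(s)}\Big),\qquad
\frac{p(r')}{F(r'^2)}\ls\frac{p(r)}{F(r^2)}.
\label{eq:tangent}
\end{equation}

\textbf{(B)} A log-concave density $\rho$ on $\R$ with mean $\bar y$ and variance $v^2$ satisfies $\max\rho\gs c/v$ and $\rho(y)\ls Cv^{-1}e^{-c|y-\bar y|/v}$; see \cite{bgvv}. In particular, its modes lie within $Cv$ of $\bar y$, its fourth central moment is at most $Cv^4$, and $\rho(y_0)\int|y-y_0|\rho(y)\,dy\ls C$ for every $y_0$.

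\textbf{(C)} \textit{Needle decomposition} \cite[Theorems 1.2 and 1.5]{needles}. Let a probability measure $\pi$ have a smooth positive log-concave density on an open convex set, and let $\varphi$ be bounded with $\int\varphi\,d\pi=0$. Then there are a $1$-Lipschitz function $u$ and a partition of the set into points and intervals of lines (needles), such that almost every conditional measure $\pi_\omega$ has the following properties. First, $\int\varphi\,d\pi_\omega=0$. Second, either $\pi_\omega$ is a point mass, or it has a log-concave density on its needle and $u$ is an arclength parameter there.

The smoothness assumption will be met by convolving with a narrow Gaussian. Applied to $g$, this operation preserves evenness and log-concavity, and the resulting densities $p$ converge pointwise.

\textbf{(D)} Let $C_P(\pi)$ be the best constant in the inequality $\Var_\pi u\ls C_P\int|\nabla u|^2d\pi$. If the density of $\pi$ is $e^{-t|x|^2/2}$ times a log-concave function, then \cite[Theorem 1.3]{lich}
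$$
C_P(\pi)\ls\sqrt{\|\Cov\pi\|_{\op}/t}\ls1/t.
$$

\textbf{(E)} If $\pi$ is a log-concave probability measure and $P$ is a polynomial of degree at most two, then $\pi(|P|\ls t)\ls C\,(t/\int|P|\,d\pi)^{1/2}$ \cite{cw}.

The last two facts are needed only for Theorem \ref{th:exact}.

\textbf{(F)} Every convex cluster satisfies $\sup f\ls C^n(\det\Sigma)^{-1/2}$ \cite{kl}.

\textbf{(G)} Let $\pi$ be a centered log-concave probability measure with covariance $\Gamma$. Then $C_P(\pi)\ls C\|\Gamma\|_{\op}$. This is the Kannan--Lov\'asz--Simonovits conjecture, proved by Bizeul, Klartag and Lehec \cite{bkl} and by Song and Zhang. For symmetric matrices $M$, Letwin \cite[Theorem 1.2]{letwin} proved
\begin{equation}
\Var_\pi\langle Mx,x\rangle\ls8\,\|\Gamma^{1/2}M\Gamma^{1/2}\|_{\HS}^2.
\label{eq:quadratic}
\end{equation}
In particular, $\Var Q\ls32\Lambda^2$.

\section{Monotonicity on long distances}

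We first show that the density cannot rise again once it has become small compared with its average over a preceding interval.

\begin{state}
\label{st:threeset}
For every convex cluster and $0\ls r_0<r<r'$,
$$
p(r)\gs\min\Big\{p(r'),\ \frac{\theta([r_0,r])}{4(r-r_0)}\Big\}.
$$
\end{state}
\begin{proof}
Let $0<\delta<r'-r$, $J=[r_0,r)$, $I=[r,r+\delta]$ and $I'=[r',r'+\delta]$. It suffices to prove
\begin{equation}
\theta(I)\gs\min\Big\{\theta(I'),\ \frac{\delta\,\theta(J)}{4(r+\delta-r_0)}\Big\}
\label{eq:threeset}
\end{equation}
and let $\delta\to0$.

Suppose first that $\theta$ is the law of the norm under a log-concave density $\rho$ on a line at distance $d$ from the origin. We may assume $d<r$, since otherwise $\theta(J)=0$. Measure the coordinate from the foot of the perpendicular and put $t(x)=\sqrt{(x^2-d^2)_+}$. The preimages of $I$ and $I'$ are $\pm T$ and $\pm T'$, where $T=t(I)$ and $T'=t(I')$. As $t$ is concave on $[d,\infty)$, we have $|T'|\ls|T|$.

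If $\theta(I)<\theta(I')$, then on one side, say the positive one, there are $y\in T$ and $y'\in T'$ with $\rho(y)<\rho(y')$. By log-concavity, $\rho\ls\rho(t(r))$ to the left of $t(r)$ and $\rho\gs\rho(t(r))$ on $T$. Therefore
$$
\theta(J)\ls2\rho(t(r))\,\frac{(r+\delta)^2-r_0^2}{t(r+\delta)},\qquad
\theta(I)\gs\rho(t(r))\,\frac{\delta(2r+\delta)}{2t(r+\delta)}.
$$
Since $(r+\delta)^2-r_0^2\ls(r+\delta-r_0)(2r+\delta)$, inequality (\ref{eq:threeset}) holds on a line.

In general we may assume that $g$ is smooth and positive. Apply (C) to $\nu$ and the function $\theta(J)\ind_{I'}(|z|)-\theta(I')\ind_J(|z|)$. The conditional probabilities of $I'$ and $J$ are then $k_\omega\theta(I')$ and $k_\omega\theta(J)$, where $\E k_\omega=1$ and $k_\omega=0$ for point masses. Averaging (\ref{eq:threeset}) over the needles finishes the proof.
\end{proof}

\begin{state}
\label{st:long}
For every convex cluster, $p$ is non-increasing on $\{r:r^2\gs m+100\Lambda\}$.
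\end{state}
\begin{proof}
Let $s=r^2\gs m+100\Lambda$ and $r_0^2=(m-8\Lambda)_+$. Chebyshev's inequality gives $\theta([r_0,r])\gs1/2$, and $r-r_0\ls(s-r_0^2)/r\ls2(s-m)/r$. So the second term of the minimum in Proposition \ref{st:threeset} is at least $r/(16(s-m))$.

For $s'=(s+m)/2$ Chebyshev's inequality gives $F(s')\gs1-32/2500>e^{-1/64}$. By (\ref{eq:tangent}),
$$
p(r)=2r\,a(s)\ls\frac{4r}{s-m}\log\frac1{F(s')}<\frac r{16(s-m)}.
$$
Hence $p(r)\gs p(r')$ for all $r'>r$.
\end{proof}

\section{Upper bound for the derivatives of the density}
\label{sec:smooth}

Short and medium distances require smoothness, and it comes from the independence of $X$ and $Y$. The next proof combines the standard symmetrization for quadratic forms (see \cite{goetze}) with Beckner's sharp Hausdorff--Young inequality \cite{beckner}. Put $N(f)=(\int f^2)^{2/n}$.

\begin{state}
\label{st:fourier}
Let $n\gs40$, and let $X,Y$ be independent with a bounded density $f$ on $\R^n$. Then $\chi(\xi)=\E e^{i\xi|X-Y|^2}$ satisfies
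$$
|\chi(\xi)|\ls C\Big(\frac{N(f)}{\sqrt n\,|\xi|}\Big)^{10}.
$$
\end{state}
\begin{proof}
Let $\hat f(y)=\E e^{i\langle y,X\rangle}$ and let $Y'$ be an independent copy of $Y$. By the Cauchy--Schwarz inequality,
$$
|\chi(\xi)|^2\ls\E_X\big|\E_Ye^{i\xi|Y|^2-2i\xi\langle X,Y\rangle}\big|^2\ls\E\,|\hat f(2\xi(Y-Y'))|.
$$
For real $k\gs2$ and $q=k/(k-1)$, Beckner's inequality and then Jensen's inequality give
$$
\int|\hat f|^k\ls(2\pi)^n\Big(\frac{q^{k-1}}k\Big)^{n/2}\Big(\int f^q\Big)^{k-1}
\ls(2\pi)^n\Big(\frac ek\Big)^{n/2}\int f^2.
$$
The density of $Y-Y'$ is at most $\int f^2$. So with $A=\pi^2eN(f)^2/\xi^2$,
$$
|\chi(\xi)|^{2k}\ls\E\,|\hat f(2\xi(Y-Y'))|^k\ls(A/k)^{n/2}.
$$
If $eA\gs2$, take $k=eA$ to get $|\chi|\ls\exp(-n/(4eA))$. Otherwise take $k=2$ to get $|\chi|\ls(A/2)^{n/8}\ls A^5e^{5-n/8}$. In both cases $|\chi|\ls C(A/n)^5$.
\end{proof}

Until the end of Section \ref{sec:short} we assume $n\gs40$ and the first inequality in (\ref{eq:spectrum}). After rescaling, $\det\Sigma=1$, so that
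$$
\sqrt n\ls\Lambda\ls\kappa\sqrt n,\qquad m\ls2\kappa n.
$$
To reach distances of very small probability, we tilt the measure. For $\lambda\gs0$ let
$$
L(\lambda)=\E e^{-\lambda Q},\qquad d\nu_\lambda=\frac{e^{-\lambda|z|^2}}{L(\lambda)}\,d\nu,\qquad\sigma_\lambda=\frac{\sqrt n}{1+\lambda}.
$$
Under $\nu_\lambda$ the variable $Q$ has density $a_\lambda(s)=e^{-\lambda s}a(s)/L(\lambda)$.

\begin{state}
\label{st:smooth}
For all $\lambda\gs0$ we have $a_\lambda\in C^8(\R)$ and $\sup|a_\lambda^{(j)}|\ls C\sigma_\lambda^{-j-1}$ for $0\ls j\ls8$.
\end{state}
\begin{proof}
For $\lambda\ls1$, Jensen's inequality gives $L(\lambda)\gs e^{-2\kappa n}$. For $\lambda\gs1$ we have $L(\lambda)\gs\lambda^{-n/2}L(1)$, because $g$ does not increase along rays from the origin.

For $\lambda>0$, the function $e^{-\lambda|x-y|^2}$ is a constant multiple of $\int e^{-2\lambda|x-w|^2}e^{-2\lambda|y-w|^2}dw$. Let $f_w$ be the probability density proportional to $f(x)e^{-2\lambda|x-w|^2}$, as in Eldan's localization \cite{eldan}. Then for a suitable random $w$ and all $x,y$,
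$$
f(x)f(y)e^{-\lambda|x-y|^2}/L(\lambda)=\E_w\,f_w(x)f_w(y).
$$
For $\lambda=0$ this holds with $f_w=f$. Put $y=x$, integrate, and use (F):
$$
\E_wN(f_w)^{n/2}=\frac{\int f^2}{L(\lambda)}\ls\big(C(1+\lambda)\big)^{n/2}.
$$
Hence $\E_wN(f_w)^{10}\ls C(1+\lambda)^{10}$. Applying Proposition \ref{st:fourier} to each $f_w$, we bound the Fourier transform of $a_\lambda$ by $\min\{1,C(\sigma_\lambda|\xi|)^{-10}\}$. The claim follows by Fourier inversion.
\end{proof}

\section{Monotonicity on short distances}
\label{sec:short}

Let $v_\lambda^2$ be the variance of $Q$ under $\nu_\lambda$. A polynomial bound on it will be enough.

\begin{state}
\label{st:variance}
For all $\lambda\gs0$ we have $v_\lambda\ls C\sigma_\lambda(1+\lambda\sigma_\lambda)^4$.
\end{state}
\begin{proof}
The measure $\nu_\lambda$ is even and log-concave. Let $\Gamma$ be its covariance and $H(\lambda)=\|\Gamma\|_{\HS}$. By (\ref{eq:quadratic}) we have $v_\lambda\ls\sqrt8H$, and by (D) we have $\|\Gamma\|_{\op}\ls1/(2\lambda)$. This settles the case $\lambda\gs1$. Differentiating in $\lambda$ and using (\ref{eq:quadratic}) twice,
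$$
HH'=-\Cov_{\nu_\lambda}\big(\langle\Gamma z,z\rangle,|z|^2\big)\ls8\|\Gamma^2\|_{\HS}H\ls8\|\Gamma\|_{\op}H^2.
$$
Thus $H'\ls8H^2$ and $H'\ls4H/\lambda$. Since $H(0)=2\Lambda$, the first inequality gives $H\ls4\Lambda$ for $\lambda\ls1/(32\Lambda)$. The second then gives $H\ls4\Lambda(32\Lambda\lambda)^4$ for larger $\lambda$. Finally, $\Lambda\ls2\kappa\sigma_\lambda$ for $\lambda\ls1$.
\end{proof}

\begin{state}
\label{st:short}
There are $K$ and $n_1$, depending only on $\kappa$, such that for $n\gs n_1$ the density $p$ increases on $\{r>0:r^2\ls m-K\Lambda\}$.
\end{state}
\begin{proof}
The function $\lambda(s)=a(s)/F(s)$ is continuous and non-increasing, with limits $\infty$ at $0$ and $0$ at $\infty$. Fix $s$, put $\lambda=\lambda(s)$ and $R=\lambda\sigma_\lambda$, and suppose that $R\gs1$. Consider
$$
b(t)=\lambda e^{-\lambda t}F(t)/L(\lambda).
$$
This is the convolution of $a_\lambda$ with the exponential density of rate $\lambda$. It is log-concave, it is maximal at $t=s$, and its variance is $v_\lambda^2+\lambda^{-2}$. By (B) and Propositions \ref{st:smooth} and \ref{st:variance},
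$$
b(s)=\sup b\gs c\,\sigma_\lambda^{-1}R^{-4},\qquad\sup|b^{(8)}|\ls C\sigma_\lambda^{-9}.
$$
The Landau--Kolmogorov inequality $\sup|b''|\ls C(\sup b)^{3/4}(\sup|b^{(8)}|)^{1/4}$ now yields
$$
\frac{|b''(s)|}{b(s)}\ls\frac{CR}{\sigma_\lambda^2}=\frac{C\lambda^2}R.
$$
Since $b'(s)=0$, the derivative $a'(s)=F''(s)$ is a positive multiple of $\lambda^2b(s)+b''(s)$. Hence $a'(s)>0$ whenever $R\gs R_0$, for some $R_0=R_0(\kappa)\gs1$.

Let $n\gs4R_0^2$ and $\lambda_1=2R_0/\sqrt n\ls1$. Choose $s_1$ with $\lambda(s_1)=\lambda_1$. As $\lambda\sigma_\lambda\gs R_0$ for $\lambda\gs\lambda_1$, the function $a$ increases on $(0,s_1]$, and so $p$ increases on $(0,\sqrt{s_1}]$.

It remains to locate $s_1$. For $\lambda\ls\lambda_1$, Proposition \ref{st:variance} gives $v_\lambda\ls C\sqrt n$. So the density $b$ corresponding to $\lambda_1$ has standard deviation at most $C\sqrt n$, and its mean is at least
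$$
\int Q\,d\nu_{\lambda_1}=m-\int_0^{\lambda_1}v_\lambda^2\,d\lambda\gs m-C\sqrt n.
$$
The point $s_1$ is a mode of this density, so $s_1\gs m-C\sqrt n$ by (B).
\end{proof}

\section{Concavity on medium distances}
\label{sec:medium}

The normalized squared distance need not be asymptotically normal, because $|X|^2$ need not be. We show that every limit law is nevertheless strictly log-concave. For isotropic vectors the asymptotic normality of $\langle X,Y\rangle$ follows from \cite{jlv}. We also need its asymptotic independence from the norms, so we give a direct argument.

\begin{state}
\label{st:limit}
Consider a sequence of convex clusters with $\delta=\|\Sigma\|_{\op}/\Lambda\to0$. Along a subsequence, $(Q-m)/\Lambda$ converges in law, and the limit has a smooth positive density $\ell$ with $(\log\ell)''<0$ everywhere.
\end{state}
\begin{proof}
We may assume $\E X=0$ and $\Lambda=1$. Then
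$$
Q-m=U+V-2T,\qquad U=|X|^2-\tr\Sigma,\quad V=|Y|^2-\tr\Sigma,\quad T=\langle X,Y\rangle.
$$
Since $\Var U\ls8$, we may also assume that the law of $U$ converges to some $\pi$.

1. \textit{The law $\pi$ is log-concave.} Convolving with sufficiently narrow Gaussians, we may assume in this step that $f$ is smooth and positive. Let $I_0,I_1$ be bounded open intervals of positive $\pi$-measure, let $0<t<1$, and put $I=(1-t)I_0+tI_1$ and $P_j=\PP(U\in I_j)$. Apply (C) to $\mu$ and the function $\ind_{I_0}(U)/P_0-\ind_{I_1}(U)/P_1$. Then $\mu_\omega(U\in I_j)=k_\omega P_j$ with $\E k_\omega=1$.

Let $x_\omega$ be the barycenter of $\mu_\omega$. The function $\widetilde U=U-|x-x_\omega|^2$ is affine on each needle, so its law under $\mu_\omega$ is log-concave. By (G),
$$
\E|U-\widetilde U|=\E\Var_{\mu_\omega}u\ls\Var_\mu u\ls C\delta.
$$
Fix $\gamma>0$ and put $e_\omega=\mu_\omega(|U-\widetilde U|\gs\gamma)$, so that $\E e_\omega\to0$. Writing $I^\gamma$ for the $\gamma$-neighbourhood of $I$, we have
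\begin{align*}
\mu_\omega(U\in I^{2\gamma})+e_\omega&\gs\mu_\omega(\widetilde U\in I^\gamma)
\gs\mu_\omega(\widetilde U\in I_0^\gamma)^{1-t}\mu_\omega(\widetilde U\in I_1^\gamma)^t\\
&\gs P_0^{1-t}P_1^t\Big(k_\omega-\frac{e_\omega}{\min\{P_0,P_1\}}\Big).
\end{align*}
Average over $\omega$, pass to the limit, and let $\gamma\to0$. This gives $\pi(\overline I)\gs\pi(I_0)^{1-t}\pi(I_1)^t$, and the same follows for closed $I_0,I_1$. So the densities $x\mapsto\pi([x-\gamma,x+\gamma])/(2\gamma)$ are log-concave, and their weak limit $\pi$ is log-concave too (possibly a point mass).

2. \textit{The term $T$ contributes an independent Gaussian.} Let $x=\Sigma^{-1/2}X$ and $y=\Sigma^{-1/2}Y$. These vectors are isotropic, $T=\langle\Sigma x,y\rangle$, and $\E|\Sigma x|^2=1$. For a function $\alpha$ of modulus one put $\Phi(\xi)=\E\,e^{i\xi T}\alpha(x)\alpha(y)$. The $O$-terms below are uniform in $\alpha$ and in $\xi$ from a bounded interval. Define
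$$
\varphi(x)=\E_y\,e^{i\xi T}\alpha(y),\quad
v(x)=\E_y\,y\,e^{i\xi T}\alpha(y),\quad
M(x)=\E_y\,(yy^\top-\mathrm{Id})\,e^{i\xi T}\alpha(y).
$$
Clearly $|\varphi|\ls1$. By duality, isotropy gives $|v|\ls2$ and (\ref{eq:quadratic}) gives $\|M\|_{\HS}\ls4$. We have $\nabla\varphi=i\xi\Sigma v$ and $Dv=i\xi(\varphi\,\mathrm{Id}+M)\Sigma$. So the vector field $w=v-i\xi\varphi\,\Sigma x$ has derivative
$$
Dw=i\xi M\Sigma+\xi^2(\Sigma x)(\Sigma v)^\top,\qquad\E\|Dw\|_{\HS}^2=O(\delta^2).
$$
By (G), $\E|w-\E w|^2=O(\delta^2)$. Also $|\E w|=O(1)$, and therefore
$$
\E\,|(\Sigma x)^\top w|\ls(\E|w-\E w|^2)^{1/2}+|\Sigma\,\E w|=O(\delta).
$$
Moreover, $\Var|\Sigma x|^2\ls8\|\Sigma^2\|_{\HS}^2\ls8\delta^2$. It follows that
$$
\Phi'(\xi)=i\,\E\,\alpha(x)(\Sigma x)^\top v(x)=-\xi\,\E\,\alpha(x)\varphi(x)|\Sigma x|^2+O(\delta)=-\xi\Phi(\xi)+O(\delta).
$$
Hence $\Phi(\xi)=e^{-\xi^2/2}\Phi(0)+O(\delta)$. Taking $\alpha(x)=e^{itU}$ and $\xi=-2t$, we see that the law of $Q-m$ converges to $\pi*\pi*\mathcal N(0,4)$.

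3. \textit{Strict concavity.} The density $\ell$ of this law is smooth and positive, and $(\log\ell)''(z)=-\frac14+\frac1{16}D_z$. Here $D_z$ is the variance of the probability measure proportional to $e^{-(s-z)^2/8}(\pi*\pi)(ds)$. Since $\pi*\pi$ is log-concave, this measure is the image of $\mathcal N(0,4)$ under a non-decreasing $1$-Lipschitz map \cite{caffarelli}. Thus $D_z\ls4$, with equality only if the map is a translation. In that case $\pi*\pi$ would have a log-affine density on the whole line, which is impossible.
\end{proof}

The three ranges can now be joined.

\begin{thm}
\label{th:exact}
For every $\kappa\gs1$ there is $\eps>0$ such that every convex cluster satisfying \textup{(\ref{eq:spectrum})} has a unimodal distance density. In particular, there is an absolute constant $n_0$ such that for $n\gs n_0$ and every log-concave density on $\R^n$, the distance $|\Sigma^{-1/2}(X-Y)|$ has a unimodal density.
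\end{thm}
\begin{proof}
Suppose that for some $\kappa$ there are counterexamples with $\eps\to0$, normalized by $\det\Sigma=1$. Then $n\to\infty$ and $\|\Sigma\|_{\op}/\Lambda\ls\eps\to0$. The densities $\ell_n(z)=\Lambda a(m+\Lambda z)$ and their first three derivatives are uniformly bounded, by Proposition \ref{st:smooth} with $\lambda=0$. By Proposition \ref{st:limit} and the Arzel\`a--Ascoli theorem, a subsequence converges to $\ell$ in $C^2$ on every bounded interval.

Take $K\gs100$ as in Proposition \ref{st:short}. Far enough along the subsequence, $\ell_n$ is positive and log-concave on $[-K,K]$. Then
$$
\log p\big(\sqrt{m+\Lambda z}\big)=\tfrac12\log(m+\Lambda z)+\log\ell_n(z)+\log(2/\Lambda)
$$
is concave on $[-K,K]$. By Propositions \ref{st:short} and \ref{st:long}, $p$ increases to the left of this range and does not increase to the right of it. So $p$ is unimodal, a contradiction. The second assertion is the case $\Sigma=\mathrm{Id}$.
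\end{proof}

This argument gives no numerical value for $n_0$. We do not know whether (\ref{eq:spectrum}) can be replaced by the single condition $\|\Sigma\|_{\op}\ls\eps\|\Sigma\|_{\HS}$.

\section{Lower bound for the width of the measure after a peak}
\label{sec:width}

We now drop (\ref{eq:spectrum}). In this section $\nu$ is any even probability measure with a smooth positive log-concave density $g$, and $F,a,p$ are defined from $\nu$ as before. We begin with a consequence of (E).

\begin{state}
\label{st:growth}
Let $H(s)$ be the mass of $\{|z|^2\ls s\}$ under a finite measure with a log-concave density on a Euclidean space of positive dimension. Suppose that $t<s\ls s'$, $H(t)\ls H(s)/2$ and $H(s')\ls H(\infty)/2$. Then, with an absolute constant $B\gs1$,
$$
H(s)\ls B\sqrt{\frac{s-t}{s'-t}}\;H(s').
$$
\end{state}
\begin{proof}
We may assume $H(s')>0$. Condition on a centered ball of mass $2H(s')$, possibly the whole space. The polynomial $|z|^2-t$ exceeds $s'-t$ with probability $1/2$, and lies in $[0,s-t]$ with probability at least $H(s)/(4H(s'))$. Apply (E).
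\end{proof}

Fix $s_1>0$, to be thought of as a peak of $a$, and put
$$
h=F(s_1)/a(s_1),\qquad s_0=s_1-h.
$$
By (\ref{eq:tangent}),
\begin{equation}
F(s_1-th)\ls e^{-t}F(s_1),\qquad t\gs0.
\label{eq:tail}
\end{equation}
The ratio $F(s)/(s-s_0)$ equals $a(s_1)$ at $s_1$ and tends to zero at infinity. For a small $\eta>0$, let $s_*$ be the first point after $s_1$ where it equals $\eta\,a(s_1)$, and put $\Delta=s_*-s_0$. From $F(s_1)\ls F(s_*)$ we get $h\ls\eta\Delta$. Let $\nu_*$ be $\nu$ conditioned on $\{|z|^2<s_*\}$. In this section the constants $c,C$ do not depend on $\eta$.

\begin{state}
\label{st:width}
If $\eta$ is smaller than a suitable absolute constant and $F(s_*)\ls1/2$, then $\|\Cov\nu_*\|_{\op}\gs c\Delta$.
\end{state}
\begin{proof}
Rescale so that $\Delta=1$, and put $q(z)=|z|^2-s_0$. Thus $q<1$ almost surely under $\nu_*$, and $h\ls\eta$. We shall show that $\sqrt{q_+}$ is close to a $1$-Lipschitz function and is far from being constant.

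We have $\nu_*(q\ls h)=h/\eta$. By (\ref{eq:tail}), the shell $A=\{0\ls q\ls h\}$ has $\nu_*(A)\gs h/(2\eta)$. Apply (C) to $\nu_*$ and $\ind_A-\nu_*(A)$. This function vanishes nowhere, so there are no point masses, and $\nu_\omega(A)=\nu_*(A)$ for almost every needle. Choose a random needle, and on it choose independent points $z\sim\nu_\omega$ and $z_0\sim\nu_\omega(\,\cdot\mid A)$. Then $z\sim\nu_*$ and $z_0\sim\nu_*(\,\cdot\mid A)$.

On a given needle use the coordinate measured from the foot of the perpendicular from the origin, and let $y,y_0$ be the coordinates of $z,z_0$. Then $q=y^2+h-\beta^2$ for some $\beta>0$. The set $A$ lies in $[-\beta,\beta]$ and has length at most $2h/\beta$. If $\rho$ is the density on the needle, (B) gives
$$
\E\big(|y_0||y-y_0|\,\big|\,\omega\big)\ls\frac\beta{\nu_*(A)}\int_A\rho(y_0)\int|y-y_0|\rho(y)\,dy\,dy_0\ls\frac{Ch}{\nu_*(A)}\ls C\eta.
$$
Now $q(z)=q(z_0)+2y_0(y-y_0)+(y-y_0)^2$ and $|y-y_0|=|u(z)-u(z_0)|$. Hence
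\begin{equation}
\E\,\big|q(z)-(u(z)-u(z_0))^2\big|\ls C\eta.
\label{eq:pythagoras}
\end{equation}

Next, $u(z_0)$ is nearly constant. Let $\nu'$ be the probability measure proportional to $e^{(h-q)/(2h)}\ind_{\{q\ls h\}}\nu_*$. On $\{q\ls h\}$ the weight is at least $1$, and by (\ref{eq:tail}) its conditional mean there is at most $2$. So the law of $z_0$ is at most $4\nu'$. By (D), $\Var_{\nu'}u\ls h$, and with $u_0=\int u\,d\nu'$ we get $\E(u(z_0)-u_0)^2\ls4\eta$. Combine this with (\ref{eq:pythagoras}) and the inequality $(\sqrt{x_+}-\sqrt{x'})^2\ls|x-x'|$, valid for $x'\gs0$:
\begin{equation}
\int\big(\sqrt{q_+}-|u-u_0|\big)^2d\nu_*\ls C\eta.
\label{eq:lipschitz}
\end{equation}

For $h\ls\tau\ls1$ we have
$$
\tau\ls\nu_*(q\ls\tau)\ls B\sqrt\tau.
$$
The lower bound is the minimality of $s_*$. The upper bound is Proposition \ref{st:growth} with $t=s_0$ and $s'=s_*$. Take $\tau=1/(16B^2)$ and $\eta\ls\tau$. Then $\sqrt{q_+}\ls\sqrt\tau$ with probability at least $\tau$, and $\sqrt{q_+}>2\sqrt\tau$ with probability at least $1/2$. So $\Var_{\nu_*}\sqrt{q_+}\gs\tau^2/2$, and for small $\eta$ inequality (\ref{eq:lipschitz}) gives $\Var_{\nu_*}|u-u_0|\gs c$.

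Finally, let $\nu''$ be the probability measure proportional to $e^{1-q}\nu_*$. The weight is at least $1$, and by (\ref{eq:tail}) its norm in $L^2(\nu_*)$ is at most $C$. Thus $\nu''\gs c\nu_*$, and testing on $|u-u_0|$ gives $C_P(\nu'')\gs c$. By (D) with $t=2$, there is a unit vector $\zeta$ with $\int\langle z,\zeta\rangle^2d\nu''\gs c$. By the Cauchy--Schwarz inequality and the fourth moment bound in (B), this integral is at most $C\int\langle z,\zeta\rangle^2d\nu_*$.
\end{proof}

Using evenness, we now show that beyond $s_*$ the function $F$ grows as it would for a constant density on a line.

\begin{state}
\label{st:sqrt}
If $\eta$ is a sufficiently small absolute constant and $F(s_*)\ls1/2$, then there is $\Theta>0$ such that
\begin{equation}
c\min\{1,\Theta\sqrt{s-s_0}\}\ls F(s)\ls8\,\Theta\sqrt{s-s_0}\qquad\text{for all }s\gs s_*.
\label{eq:sqrt}
\end{equation}
\end{state}
\begin{proof}
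Write $z=(x,y)\in\R\times\R^{n-1}$, where the first axis is a direction of maximal variance for $\nu_*$. Put
$$
\psi(x,s)=\int g(x,y)\ind_{\{x^2+|y|^2\ls s\}}\,dy,\qquad G(s)=\psi(0,s),\qquad\Theta=G(\infty).
$$
By (A), $\psi$ is log-concave. It is even in $x$, and $\int\psi(x,s)\,dx=F(s)$. The density $\psi(\cdot,s_*)/F(s_*)$ has variance at least $c\Delta$ by Proposition \ref{st:width}, so (B) gives
\begin{equation}
F(s_*)\gs c\sqrt\Delta\,G(s_*).
\label{eq:FG-lower}
\end{equation}

For fixed $t$, the function $x\mapsto\int g(x,y)\ind_{\{|y|^2\ls t\}}dy$ is even and log-concave, hence maximal at $0$. Therefore $\psi(x,s)\ls G(s-x^2)$. For $t\gs0$,
$$
\psi\Big(\frac x2,s_1-\frac t2\Big)\gs\sqrt{\psi(x,s_1)\,G(s_1-t)}\gs\psi(x,s_1)\sqrt{\frac{G(s_1-t)}{G(s_1)}}.
$$
Integrating in $x$ and using (\ref{eq:tail}), we obtain $G(s_1-t)\ls4e^{-t/h}G(s_1)$. For $s\gs s_1$, split the next integral at $x^2=s-s_1$:
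\begin{equation}
F(s)\ls\int G(s-x^2)\,dx\ls\big(2\sqrt{s-s_1}+4\sqrt{\pi h}\big)G(s)\ls8\sqrt{s-s_0}\;G(s).
\label{eq:FG-upper}
\end{equation}
This proves the upper bound in (\ref{eq:sqrt}).

Suppose that $G(s_*)\ls\Theta/2$. Since $G(s_1-3h)\ls G(s_1)/2$, Proposition \ref{st:growth} for the density $g(0,\cdot)$ gives $G(s_1)\ls B\sqrt{3h/\Delta}\,G(s_*)$. Together with (\ref{eq:FG-upper}) and (\ref{eq:FG-lower}), this yields
$$
a(s_1)=\frac{F(s_1)}h\ls\frac{8G(s_1)}{\sqrt h}\ls\frac{CG(s_*)}{\sqrt\Delta}\ls\frac{CF(s_*)}\Delta=C\eta\,a(s_1),
$$
which is false for small $\eta$. So $G(s_*)>\Theta/2$, and $F(s_*)\gs c\,\Theta\sqrt\Delta$ by (\ref{eq:FG-lower}). If $s\gs s_*$ and $F(s)\ls1/2$, Proposition \ref{st:growth} with $t=s_0$ gives $F(s)\gs B^{-1}F(s_*)\sqrt{(s-s_0)/\Delta}$. This proves the lower bound.
\end{proof}

\section{Extension to an arbitrary convex cluster}

\begin{thm}
\label{th:general}
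There is an absolute constant $C_0$ such that the distance density of every convex cluster, in every dimension, is $C_0$-unimodal. The same holds for the density of $|Z|$ whenever $Z$ has an even continuous log-concave density.
\end{thm}
\begin{proof}
We may assume that $g$ is smooth and positive. Fix $\eta\ls1/2$ as in Proposition \ref{st:sqrt} and a large absolute constant $K$. Let $r_1<r_2<r_3$ and $s_i=r_i^2$, and define $h,s_0,s_*,\Delta$ from $s_1$ as in Section \ref{sec:width}. If $a(s_2)>\eta\,a(s_1)/e$, then $p(r_1)\ls(e/\eta)p(r_2)$. If $F(s_3)\ls KF(s_2)$, then $p(r_3)\ls Kp(r_2)$ by (\ref{eq:tangent}). So assume that
$$
a(s_2)\ls\eta\,a(s_1)/e,\qquad F(s_3)>KF(s_2).
$$
We show that then $p(r_3)\ls Cp(r_2)$.

Put $\bar s=s_2+F(s_2)/a(s_2)$. By (\ref{eq:tangent}),
\begin{equation}
F(\bar s)\ls eF(s_2)\ls e\,a(s_2)(\bar s-s_0)\ls\eta\,a(s_1)(\bar s-s_0).
\label{eq:valley}
\end{equation}
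Hence $s_*\ls\bar s$ and $F(s_*)\ls F(\bar s)\ls e/K$. For large $K$, Proposition \ref{st:sqrt} applies, and the minimum in (\ref{eq:sqrt}) at $\bar s$ is attained by its second term. Thus $F(\bar s)\gs c\,\Theta\sqrt{\bar s-s_0}$, and (\ref{eq:valley}) gives $a(s_2)\gs c\,\Theta/\sqrt{\bar s-s_0}$. Proposition \ref{st:growth} with $t=0$ gives $F(s_2)\ls B\sqrt{s_2/\bar s}\,F(\bar s)$, so $s_2\gs\bar s/(eB)^2$. With $W(s)=\sqrt{s/(s-s_0)}$ we conclude that
$$
p(r_2)\gs c\,\Theta\,W(\bar s).
$$

Now consider $s_3$. We have
$$
8\,\Theta\sqrt{s_3-s_0}\gs F(s_3)\gs\frac KeF(\bar s)\gs cK\Theta\sqrt{\bar s-s_0}.
$$
So for large $K$ the midpoint $s'=(s_0+s_3)/2$ is at least $\bar s$, and (\ref{eq:sqrt}) gives $F(s')\gs cF(s_3)$. By (\ref{eq:tangent}), $a(s_3)\ls CF(s_3)/(s_3-s_0)$, and therefore
$$
p(r_3)\ls C\,\Theta\,W(s_3).
$$
If $s_0\gs0$, then $W$ is non-increasing. If $s_0<0$, then $W(s_3)\ls1$, while $|s_0|\ls h\ls\eta(\bar s-s_0)$ gives $W(\bar s)^2\gs1-\eta$. In both cases $W(s_3)\ls\sqrt2\,W(\bar s)$, as required.
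\end{proof}

By Proposition \ref{st:examples}, $C_0$ cannot be taken equal to $1$, and the Euclidean norm cannot be replaced by an arbitrary norm. The example in part (iii) shows that evenness is essential, and that peaks among intercluster distances give no lower bound beyond two on the number of clusters. Peaks among intracluster distances do give such a bound.

\begin{state}
Let $\mu=\sum_{i=1}^kw_i\mu_i$ be a mixture of convex clusters whose supports are pairwise at distance at least $r$. Then the distance density of $\mu$ has at most $k$ peaks of contrast $C_0$ in $(0,r)$.
\end{state}
\begin{proof}
On $(0,r)$ we have $p=\sum w_i^2p_i$, where $p_i$ is the distance density of $\mu_i$. The inequality defining a peak is linear, so each peak of $p$ is a peak of some $p_i$. If there are more than $k$ peaks, two of them, at $r_j<r_{j'}$, belong to the same $p_i$. Let $u$ be whichever of $u_j$ and $u_{j'-1}$ has the smaller value of $p_i$. Then $r_j<u<r_{j'}$ and $\min\{p_i(r_j),p_i(r_{j'})\}>C_0\,p_i(u)$, contrary to Theorem \ref{th:general}.
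\end{proof}

\end{document}
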